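\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Rates for Moving Anchor Algorithms and a Logarithmic Threshold for the Descending Anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moving anchor algorithms of Alcala, Chow and Sunkula pull the iterate with weight $1/(k+2)$ towards an anchor, which itself takes a step $\gamma_k$ along the saddle operator. Their $O(1/k^2)$ guarantees for the squared gradient norm require $\sum_k|\gamma_k|/k$ to be small. We determine how far this can be relaxed, for extragradient and Popov's schemes on monotone Lipschitz problems with asymptotically constant step sizes. We find the worst-case rate, up to constant factors, for every bounded nonnegative schedule, and for every nonpositive schedule whose magnitudes are nonincreasing and below half the step size. In the first class the $O(1/k^2)$ rate holds if and only if $\sum_k\gamma_k/k<\infty$. In the second it holds if and only if $|\gamma_k|=O(1/\log k)$. Schedules of the second class that meet this bound and have $\sum_k|\gamma_k|/k=\infty$ give $o(1/k^2)$ on every finite-dimensional problem. Under an error bound they can gain any power of $\log k$ over the fixed anchor, and a quadratic example shows that a larger gain forfeits the worst-case rate. The worst-case upper bounds also hold pathwise for oracle errors with $\sum_kk^2\|\xi_k\|^2<\infty$.
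\end{abstract}

\section{Introduction}

Consider the saddle point problem
\begin{equation}\label{problem}
\min_{x\in\mathbb R^{d}}\max_{y\in\mathbb R^{d'}}f(x,y)
\end{equation}
for a smooth convex-concave $f$ with saddle operator $G=(\nabla_xf,-\nabla_yf)$. Adding a Halpern-type pull \cite{halpern} towards the starting point to the extragradient method \cite{korpelevich} or to Popov's scheme \cite{popov} gives the optimal order $\|G(z^k)\|^2=O(1/k^2)$ \cite{yoonryu,tranluo}. Alcala, Chow and Sunkula \cite{acs23,acs25} let the anchor move, by the rule
\[
\bar z^{k+1}=\bar z^k+\gamma_{k+1}G(z^{k+1}).
\]
They prove the same order for the extra anchored gradient method EAG-V, first with an exact oracle and then with a stochastic one. They also propose two Popov's schemes with a moving anchor, whose convergence they leave open.

In the experiments of \cite{acs25}, negative $\gamma_k$ beats the fixed anchor by a constant factor. The theory does not distinguish the signs in this way, and it permits little movement: its hypotheses force $\sum_k|\gamma_k|/(k+1)$ to be smaller than the limiting step size (Remark~\ref{rem:source}). This raises two questions. How far can the anchor move before acceleration is lost, and can it gain more than a constant?

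We answer both for the two natural classes of schedules. Suppose the step sizes decrease to $\alpha$ within $O(1/k)$, or are constant, with $\alpha R<1$ for extragradient and $\alpha R<1/2$ for Popov's scheme, where $R$ is the Lipschitz constant. Put $\theta_k=|\gamma_{k+1}|/\alpha$, and let $W_K$ be the normalized worst-case value of $\|G(z^K)\|^2$. Our contributions are the following.
\begin{enumerate}
\item For an \emph{ascending} anchor, meaning that $\gamma_k\ge0$ is bounded,
\[
W_K\asymp\frac1{K^2}\exp\Big(2\sum_{0\le k<K}\frac{\theta_k}{k+2}\Big).
\]
Hence the summability imposed in \cite{acs23,acs25} is necessary, although the sum need not be small. The upper bound holds for bounded steps of arbitrary signs and covers both Popov's schemes of \cite{acs25}.
\item For a \emph{descending} anchor, meaning that $\gamma_k\le0$ and $\theta_k$ is nonincreasing and below $1/2$,
\[
W_K\asymp\frac1{K^2}\exp\Big(2\sum_{\sqrt K\le k<K}\frac{\theta_k}{k+2}\Big).
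\]
This is the main result. The movement before time $\sqrt K$ is forgotten, for nonlinear operators as well as linear ones. Acceleration survives exactly when $\theta_k=O(1/\log k)$.
\item A descending anchor with $\theta_k=\min\{1/3,\ \ell/\log(k+2)\}$, for any $\ell>0$, keeps the worst-case rate and is $o(1/K^2)$ on every finite-dimensional problem. Under an error bound and with an exact oracle it attains $O(K^{-2}(\log K)^{-2\ell})$. On a fixed quadratic problem, no descending anchor that keeps the worst-case rate gains more than a power of $\log K$.
\item The upper bounds in (1) and (2) hold for every realization of oracle errors with $\sum_kk^2\|\xi_k\|^2<\infty$. In particular they hold in mean square under the variance condition of \cite{acs25}.
\end{enumerate}

The time $\sqrt K$ can be seen on a rotation of angular speed $\omega$ per step. From time $1/\omega$ onwards a descending anchor feeds the rotating component of the iterate. The damping built into the extragradient step removes that component only at time $1/\omega^2$. The worst speed for horizon $K$ is therefore about $1/\sqrt K$. A nonlinear operator has no such decomposition into frequencies. In its place we compare the trajectory with its own shifts by up to $\sqrt K$ steps.

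\section{Literature Review}

\subsection{Fixed and Moving Anchors}
Yoon and Ryu \cite{yoonryu} introduced EAG-V and proved that the order $1/k^2$ is optimal for a large class of first-order methods. Lee and Kim \cite{leekim} treated negatively comonotone operators and decaying noise, and Tran-Dinh and Luo \cite{tranluo} anchored Popov's scheme. The closest work to ours is \cite{acs23,acs25}. Negative steps are analyzed in \cite[Lemma 4.3]{acs23}, under the same restriction as positive steps together with a cap that depends on $\|G(z^{k+1})\|$. Our functional $V_k$ in Section~\ref{sec:general} is the one of \cite{yoonryu,acs23}, except that the coefficient of the anchor term is held constant.

Tran-Dinh and Nguyen-Trung \cite{trannguyen} study moving anchor forward-backward-forward methods, including one of Popov type, and Sun, Zhang and Zhao \cite{sun} study a restarted moving anchor method. Noise of nonvanishing variance calls for other algorithms, such as those of \cite{leekim26,yoonloizou}, and is not considered here.

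\subsection{Heavier Anchor Weights and Lower Bounds}
The rate $o(1/k^2)$ is known for other methods. The symplectic extragradient method of Yuan and Zhang \cite{yuanzhang} has anchor weight $r/(k+r)$ with $r>1$. In the monotone case it allows a constant descending anchor step of size up to $(r-1)/(rR)$, and it attains $o(1/k^2)$ under further restrictions. See also \cite{bcn,bcf,sahm}. That interval of anchor steps collapses at $r=1$, which is the case of \cite{acs23,acs25} and of this paper.

The same degeneracy appears in continuous time. A constant anchor step corresponds formally to
\[
\ddot z+\frac at\,\dot z+\frac{d}{dt}G(z)+\frac bt\,G(z)=0,\qquad a=2,\quad b=1-\gamma/\alpha .
\]
The range $1\le b\le a-1$ considered by Bo\c t, Chenchene and Fadili \cite{bcf} then contains only $\gamma=0$. Our rates lie outside it, and in that sense resemble the subcritical rates for Nesterov's method \cite{acr}.

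We borrow two further ideas. Rotations of speed about $1/\sqrt K$ were used by Golowich et al.\ \cite{golowich} to bound the unanchored extragradient method from below. Comparing a Halpern-type sequence with its shift by one step is a standard device, used for instance by Sabach and Shtern \cite{sabach}. Here long shifts are needed, together with a telescoping term that prevents the loss of a logarithm.

\section{Preliminaries}

\subsection{Notation}
Throughout, $G$ is a monotone $R$-Lipschitz operator on a finite-dimensional Euclidean space, and $z^*$ is any zero of $G$. This includes the saddle operator of \eqref{problem}, and all our examples are saddle operators. We write $\beta_k=1/(k+2)$, and for a horizon $K\ge1$ we write $H=\lceil\sqrt K\,\rceil$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the numbers $\rho,A,\bar\theta$ of Condition~\ref{cond:steps}. Within proofs, the same is true of the constants in $O(\cdot)$ and $\asymp$ unless we say otherwise.

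\subsection{Extragradient and Popov's Schemes with Moving Anchor}
Fix $\mu\in[0,1]$ and let $\bar z^0=\hat z^{-1}=z^0$. For $k\ge0$ set
\begin{equation}\label{scheme}
\begin{aligned}
\hat z^k&=z^k+\beta_k(\bar z^k-z^k)-\alpha_k\big(G(\tilde z^k)+\xi_{k,1}\big),\\
z^{k+1}&=z^k+\beta_k(\bar z^k-z^k)-\alpha_k\big(G(\hat z^k)+\xi_{k,2}\big),\\
\bar z^{k+1}&=\bar z^k+\gamma_{k+1}\big(\mu G(z^{k+1})+(1-\mu)G(\hat z^k)+\xi_{k,3}\big).
\end{aligned}
\end{equation}
The \emph{extragradient scheme} has $\tilde z^k=z^k$, and \emph{Popov's scheme} has $\tilde z^k=\hat z^{k-1}$. The vectors $\xi_{k,i}$ are oracle errors, and the oracle is \emph{exact} if they vanish. Moving anchor EAG-V is the extragradient scheme with $\mu=1$. Versions 1 and 2 in \cite[Section 5]{acs25} are Popov's scheme with $\mu=1$ and $\mu=0$.

\begin{condition}\label{cond:steps}
There are $\alpha>0$ and $A,\bar\theta\ge0$ such that, for all $k\ge0$,
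\[
\alpha\le\alpha_k\le\alpha(1+A\beta_k),\qquad \theta_k:=|\gamma_{k+1}|/\alpha\le\bar\theta .
\]
Moreover, $\rho:=\alpha R$ satisfies $\rho<1$ for the extragradient scheme and $\rho<1/2$ for Popov's scheme.
\end{condition}

This condition is assumed in all that follows.

\begin{definition}\label{def:anchors}
The anchor is \emph{ascending} if $\gamma_k\ge0$ for all $k$. It is \emph{descending} if $\gamma_k\le0$ for all $k$, the sequence $\theta_k$ is nonincreasing, and $\bar\theta<1/2$.
\end{definition}

The movement of the anchor is measured by
\[
P_{j,k}=\prod_{i=j}^{k-1}(1+\theta_i\beta_i),\qquad P_k=P_{0,k}.
\]
Since $\sum_i\beta_i^2<\infty$ and $\beta_i\le\log\frac{i+2}{i+1}$, we have
\begin{equation}\label{Pfacts}
P_{j,k}\asymp\exp\Big(\sum_{i=j}^{k-1}\theta_i\beta_i\Big),\qquad
1\le P_{j,k}\le\Big(\frac{k+1}{j+1}\Big)^{\bar\theta}.
\end{equation}
The errors are measured by
\[
\sigma_k=\alpha(k+2)\sum_{i=1}^3\|\xi_{k,i}\|,\qquad S^2=\sum_{k\ge0}\sigma_k^2,\qquad M=\|z^0-z^*\|+S .
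\]
We assume $S<\infty$. Finally, for fixed step sequences, let
\[
W_K=\sup\frac{\|G(z^K)\|^2}{R^2\|z^0-z^*\|^2}.
\]
The supremum is over all dimensions, all $G$ and $z^*$ as above, and all $z^0\ne z^*$, with an exact oracle.

\begin{remark}\label{rem:source}
For $\alpha_0<3/(4R)$ the step sizes of EAG-V decrease to a limit $\alpha>0$ \cite{yoonryu}. They satisfy $\alpha_k-\alpha_{k+1}=O(k^{-2})$, so they meet Condition~\ref{cond:steps}.

The deterministic anchor steps of \cite{acs23,acs25} are $\gamma_{k+1}=(k+2)\delta_k/c_k$, where $c_{k+1}=c_k/(1+\delta_k)$ and $\alpha c_\infty\ge1$. The stochastic ones are no larger. Thus $\gamma_{k+1}\beta_k=1/c_{k+1}-1/c_k$, and summing gives $\sum_k\theta_k\beta_k<1$.

The variance condition of \cite[Condition 4.1]{acs25} gives $\mathbb E\|\xi_{k,i}\|^2=O(k^{-4})$, so $\mathbb E S^2<\infty$. Our upper bounds are pathwise, and under that condition they hold almost surely and in mean square.
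\end{remark}

\subsection{Normalization}
Multiply $G$ and the errors by $\alpha$, and divide $\alpha_k$ and $\gamma_k$ by $\alpha$. The iterates do not change. We therefore take $\alpha=1$ in all proofs, so that $G$ is $\rho$-Lipschitz. Put
\begin{gather*}
w_k=z^k-z^*,\qquad u_k=\bar z^k-z^*,\qquad v_k=z^k-\bar z^k,\qquad m_k=z^k-\beta_kv_k,\\
g_k=G(z^k),\qquad \hat g_k=G(\hat z^k),\qquad p_k=(k+1)g_k,\qquad \hat p_k=(k+2)\hat g_k,\\
a_k=\|\hat p_k-p_k\|,\qquad b_k=\|p_{k+1}-\hat p_k\|,\qquad b_{-1}=0 .
\end{gather*}
We absorb the variation of $\alpha_k$ into the errors, defining $\eta_{k,1}$ and $\eta_{k,2}$ by
\begin{equation}\label{eta}
\hat z^k=m_k-G(\tilde z^k)-\eta_{k,1},\qquad z^{k+1}=m_k-\hat g_k-\eta_{k,2}.
\end{equation}
Let
\[
s_k=(k+2)(\|\eta_{k,1}\|+\|\eta_{k,2}\|),\qquad r_k=\sigma_k+\beta_k(\|p_k\|+a_k+b_{k-1}).
\]
Let $\chi=0$ for the extragradient scheme and $\chi=1$ for Popov's scheme. The vector $(k+1)G(\tilde z^k)$ equals $p_k$ or $\hat p_{k-1}$, so it is within $\chi b_{k-1}$ of $p_k$. Using $|\alpha_k-1|\le A\beta_k$ and subtracting the equations \eqref{eta}, we obtain
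\begin{equation}\label{basic}
s_k\le Cr_k,\qquad (k+2)\|z^{k+1}-\hat z^k\|\le a_k+\chi b_{k-1}+Cr_k .
\end{equation}
Lipschitz continuity then gives
\begin{equation}\label{lip}
b_k\le\rho(a_k+\chi b_{k-1})+Cr_k .
\end{equation}

\section{The Moving Anchor with Arbitrary Signs}\label{sec:general}

Define the functional
\begin{equation}\label{V}
V_k=\tfrac12\|p_k\|^2+\ip{p_k}{v_k}+\|u_k\|^2
=\tfrac12\|p_k-u_k\|^2+\tfrac12\|u_k\|^2+\ip{p_k}{w_k}.
\end{equation}
Monotonicity gives $\ip{p_k}{w_k}\ge0$, and hence $\|p_k\|^2\le4V_k$.

\begin{lemma}[Growth of the Lyapunov Functional]\label{lem:lyap}
There are constants $\kappa>0$ and $k_0$ such that $L_k=V_k+\kappa b_{k-1}^2$ satisfies
\begin{equation}\label{restart}
L_k\le CP_{j,k}^2\Big(L_j+\sum_{i\ge j}\sigma_i^2\Big)\qquad(k_0\le j\le k).
\end{equation}
Furthermore,
\begin{equation}\label{global}
\sup_{k\ge0}\frac{L_k}{P_k^2}+\sum_{k\ge0}\frac{a_k^2+b_k^2}{P_k^2}\le CM^2 .
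\end{equation}
\end{lemma}

\begin{proof}
Let $V_k'$ be the expression for $V_{k+1}$ with the old anchor $\bar z^k$ in place of $\bar z^{k+1}$. We first compare $V_k'$ with $V_k$. Put $\pi=\hat p_k+(k+2)\eta_{k,2}$ and $v'=z^{k+1}-\bar z^k$. By \eqref{eta},
\[
(k+2)(z^{k+1}-z^k)=-(v_k+\pi),\qquad (k+1)(z^{k+1}-z^k)=-(v'+\pi).
\]
Multiplying $\ip{g_{k+1}-g_k}{z^{k+1}-z^k}\ge0$ by $(k+1)(k+2)$ therefore gives $\ip{p_{k+1}}{v'+\pi}\le\ip{p_k}{v_k+\pi}$. Consequently
\begin{equation}\label{step1}
V_k'-V_k\le\tfrac12\|p_{k+1}-\pi\|^2-\tfrac12\|p_k-\pi\|^2\le\tfrac12b_k^2-\tfrac12a_k^2+s_k(a_k+b_k).
\end{equation}

Choose $\kappa,c_1>0$ so that, for all $a,b\ge0$,
\[
(\tfrac12+\kappa)\rho^2(a+\chi b)^2\le(\tfrac12-c_1)a^2+(\kappa-c_1)b^2 .
\]
For $\chi=0$, any $\kappa$ with $(1+2\kappa)\rho^2<1$ admits such a $c_1$. For $\chi=1$, take $\kappa=1/2$ and use $2\rho^2<1/2$. Write $\psi_k^2=a_k^2+b_{k-1}^2$. Then \eqref{basic}, \eqref{lip}, \eqref{step1} and Young's inequality yield
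\begin{equation}\label{step1b}
V_k'+\kappa b_k^2\le L_k-c_1\psi_k^2+Cr_k(\psi_k+r_k)\le L_k-\tfrac{c_1}2\psi_k^2+Cr_k^2 .
\end{equation}

Next we move the anchor. Its increment is $u_{k+1}-u_k=\gamma_{k+1}\beta_k(p_{k+1}+\zeta)$, where $\|\zeta\|\le b_k+\sigma_k\le C(\psi_k+r_k)$. With $q=p_{k+1}-u_k$, the second form in \eqref{V} gives
\[
V_{k+1}-V_k'=\ip{u_{k+1}-u_k}{u_k-q}+\|u_{k+1}-u_k\|^2 .
\]
Here $\ip{p_{k+1}}{u_k-q}=\|u_k\|^2-\|q\|^2$, and $\|u_k\|^2+\|q\|^2\le2V_k'$. So, for any $\varepsilon\in(0,1)$ and either sign of $\gamma_{k+1}$,
\[
V_{k+1}\le(1+2\theta_k\beta_k+C\varepsilon^{-1}\beta_k^2)V_k'+(\varepsilon+C\beta_k^2)\|\zeta\|^2 .
\]
Combine this with \eqref{step1b} and with $r_k^2\le C(\sigma_k^2+\beta_k^2L_k+\beta_k^2\psi_k^2)$. Fix $\varepsilon$ small and then $k_0$ large, so that the positive multiples of $\psi_k^2$ total at most $c_1\psi_k^2/4$. For $k\ge k_0$ we get
\[
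L_{k+1}+\tfrac{c_1}4\psi_k^2\le(1+\theta_k\beta_k)^2(1+C\beta_k^2)L_k+C\sigma_k^2 .
\]
The product $\prod_k(1+C\beta_k^2)$ converges, so iteration gives \eqref{restart}. Dividing by the accumulated product and summing also gives
\[
\sum_{k\ge k_0}\psi_k^2/P_{k+1}^2\le C(L_{k_0}+S^2).
\]
By Lipschitz continuity, all points $z^k,\bar z^k,\hat z^k$ with $k\le k_0$ lie within $CM$ of $z^*$. Since $P_{k+1}\le CP_k$, this proves \eqref{global}.
\end{proof}

\begin{theorem}[Convergence for Arbitrary Signs]\label{thm:general}
Under Condition~\ref{cond:steps}, both schemes satisfy
\[
\|G(z^K)\|^2\le\frac{C\,P_K^2M^2}{\alpha^2K^2}\qquad(K\ge1).
\]
In particular, the rate is $O(1/K^2)$ whenever $\sum_k|\gamma_k|/k<\infty$.
\end{theorem}

\begin{proof}
Use $\|p_K\|^2\le4L_K$ and \eqref{global}.
\end{proof}

\section{The Descending Anchor}\label{sec:desc}

In this section the anchor is descending, so $\gamma_{k+1}=-\theta_k$. We will replace $P_K$ by $P_{H,K}$ in Theorem~\ref{thm:general}. Lemma~\ref{lem:lyap} is not accurate enough to do this directly, but it does control the discretization errors. Put
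\[
\varphi_k=a_k+b_{k-1}+b_k+r_k,\qquad
\tau_j=\Big(\sum_{k\ge j}\sigma_k^2\Big)^{1/2}+\frac{MP_j}{\sqrt{j+1}} .
\]
Since $\bar\theta<1/2$, \eqref{Pfacts} shows that $\tau_j\le2M$, that $\tau_j\to0$, and that
\[
\sum_{k\ge j}\beta_k^2P_k^2\le \frac{CP_j^2}{j+1}.
\]
By \eqref{global}, $r_k\le\sigma_k+C\beta_kP_kM$. These facts and the Cauchy--Schwarz inequality give
\begin{equation}\label{tails}
\sum_{k\ge0}\frac{\varphi_k^2}{P_k^2}\le CM^2,\qquad
\sum_{k\ge j}\beta_k\varphi_k\le C\tau_j,\qquad
\sum_{k\ge j}s_k^2\le C\tau_j^2 .
\end{equation}

The scheme can be written in the implicit form
\begin{equation}\label{implicit}
z^{k+1}=m_k-g_{k+1}+\epsilon_k,\qquad u_{k+1}=u_k-\theta_kg_{k+1}+\epsilon_k',
\end{equation}
where
\[
\epsilon_k=g_{k+1}-\hat g_k-\eta_{k,2},\qquad \epsilon_k'=\theta_k\big((1-\mu)(g_{k+1}-\hat g_k)-\xi_{k,3}\big).
\]
Both vectors are $O(\beta_k\varphi_k)$. Eliminating $g_{k+1}$ gives
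\begin{equation}\label{anchorinc}
u_{k+1}-u_k=\theta_k(w_{k+1}-w_k)+\theta_k\beta_kv_k+O(\beta_k\varphi_k).
\end{equation}

\begin{lemma}[Boundedness]\label{lem:bounded}
Let $N_k=\|u_k\|^2+\frac{\theta_k}{1-\theta_k}\|v_k\|^2$. Then $\sqrt{N_k}\le\sqrt{N_j}+C\tau_j$ for $k\ge j$, and
\[
\sup_k\big(\|w_k\|+\|u_k\|\big)\le CM,\qquad \sum_k\theta_k\beta_k\|v_k\|^2\le CM^2 .
\]
Moreover, $w_k\to0$ whenever $u_k\to0$.
\end{lemma}

\begin{proof}
Write $\lambda_k=\theta_k/(1-\theta_k)$, a nonincreasing sequence in $[0,1]$. By \eqref{implicit},
\[
u_{k+1}+\theta_kg_{k+1}=u_k+\epsilon_k',\qquad
v_{k+1}+(1-\theta_k)g_{k+1}=(1-\beta_k)v_k+\epsilon_k-\epsilon_k' .
\]
Add the squared norm of the first left-hand side to $\lambda_k$ times that of the second. The cross terms total $2\theta_k\ip{g_{k+1}}{w_{k+1}}\ge0$, so the sum is at least $N_{k+1}$. The triangle inequality now gives
\[
\sqrt{N_{k+1}}\le\big(N_k-\lambda_k\beta_k\|v_k\|^2\big)^{1/2}+C\beta_k\varphi_k .
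\]
With \eqref{tails}, this proves the first assertion and shows that $N_k\le CM^2$. Squaring the inequality and summing bounds $\sum_k\theta_k\beta_k\|v_k\|^2$.

Finally, monotonicity and \eqref{implicit} give
\[
\|w_{k+1}\|\le\|w_{k+1}+g_{k+1}\|\le(1-\beta_k)\|w_k\|+\beta_k\|u_k\|+C\beta_k\varphi_k .
\]
Multiplying by $k+2$ and summing, we find
\[
(k+1)\|w_k\|\le\|w_0\|+\sum_{j<k}\|u_j\|+C\sum_{j<k}\varphi_j .
\]
The last sum is at most $C\sqrt k\,P_kM\le Ck\tau_k$. The remaining assertions follow.
\end{proof}

Set
\[
\nu_j=\tau_j+\sup_{k\ge j}\big(\|w_k\|+\|u_k\|\big),
\]
so that $\nu_j\le CM$. The next lemma is the central estimate. The difference between two iterates starts at time $H$ with size $O(\nu_H)$, whatever the anchor did earlier, and we follow it from there.

\begin{lemma}[Shifted Trajectories]\label{lem:lag}
For $K\ge1$ and $1\le h\le H$,
\[
\max_{H\le k\le K}\frac{(k+2)^2\|z^{k+h}-z^k\|^2}{P_{H,k}^2}
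+\sum_{k=H}^{K-1}\frac{(k+2)^2\|\hat g_{k+h}-\hat g_k\|^2}{P_{H,k+1}^2}\le CH^2\nu_H^2 .
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_H$ and $Q_k=P_{H,k}$, and let $\Delta$ denote the difference between the indices $k+h$ and $k$. For $k\ge H$ put
\[
e_k=\Delta z^k,\qquad \bar e_k=\Delta\bar z^k,\qquad E_k=(k+h+1)e_k,\qquad n_k=k+h+2 .
\]
Note that $\|e_k\|\le\beta_k\|E_k\|$, $\|v_k\|\le\nu$ and $n_k\le2(k+2)$.

\emph{Step 1: the anchors.} Summation by parts gives
\[
\sum_{j=k}^{k+h-1}(\theta_j-\theta_k)(w_{j+1}-w_j)=\sum_{j=k+1}^{k+h-1}(\theta_j-\theta_{j-1})(w_{k+h}-w_j).
\]
The norm of this vector is at most $2\nu(\theta_k-\theta_{k+h})$. Summing \eqref{anchorinc} over $h$ steps, we conclude that
\begin{equation}\label{ebar}
\|\bar e_k\|\le\theta_k\beta_k\|E_k\|+\varrho_k,
\end{equation}
where
\[
\varrho_k=2\nu(\theta_k-\theta_{k+h})+h\nu\theta_k\beta_k+C\sum_{j=k}^{k+h-1}\beta_j\varphi_j .
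\]
We have $\theta_k\beta_k/Q_{k+1}=1/Q_k-1/Q_{k+1}$ and $\sum_{k\ge H}(\theta_k-\theta_{k+h})\le h\bar\theta$. With \eqref{tails}, these give
\begin{equation}\label{rhosum}
\sum_{k\ge H}\frac{\theta_k\beta_k}{Q_{k+1}}\le1,\qquad
\varrho_k\le CH\nu,\qquad
\sum_{k\ge H}\frac{\varrho_k}{Q_{k+1}}\le CH\nu .
\end{equation}

\emph{Step 2: damping.} Let $o_k=m_k-\hat g_k=z^{k+1}+\eta_{k,2}$ and $\zeta_k=\hat z^k-o_k$. By \eqref{basic}, $\|\zeta_k\|\le C\beta_k\varphi_k$. Monotonicity at $\hat z^{k+h}$ and $\hat z^k$ says that $\ip{\Delta\hat g_k}{\Delta o_k+\Delta\zeta_k}\ge0$. Hence
\[
\|\Delta m_k\|^2=\|\Delta o_k+\Delta\hat g_k\|^2\ge\|\Delta o_k\|^2+\tfrac12\|\Delta\hat g_k\|^2-2\|\Delta\zeta_k\|^2 .
\]
Direct computation gives
\[
n_k\Delta m_k=E_k+\bar e_k+h\beta_kv_k,\qquad n_k\Delta o_k=E_{k+1}+n_k\Delta\eta_{k,2}.
\]
Multiplying the preceding inequality by $n_k^2$, we obtain
\begin{multline}\label{damp}
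\|E_{k+1}\|^2+\tfrac12n_k^2\|\Delta\hat g_k\|^2\le\|E_k+\bar e_k+h\beta_kv_k\|^2\\
+4(s_k+s_{k+h})\|E_{k+1}\|+C(\varphi_k^2+\varphi_{k+h}^2).
\end{multline}

\emph{Step 3: a telescoping term.} Estimating $h\beta_kv_k$ by its norm could lose a logarithm. Instead we use
\[
\beta_kE_k=e_k+(h-1)\beta_ke_k,\qquad e_k=\Delta v_k+\bar e_k,\qquad
2\ip{\Delta v_k}{v_k}\le\|v_{k+h}\|^2-\|v_k\|^2 .
\]
Expanding the square then gives
\begin{multline}\label{expand}
\|E_k+\bar e_k+h\beta_kv_k\|^2\le(\|E_k\|+\|\bar e_k\|)^2+h\big(\|v_{k+h}\|^2-\|v_k\|^2\big)\\
+4h\nu\|\bar e_k\|+h^2\beta_k^2\nu\,(2\|E_k\|+\nu).
\end{multline}
The second term on the right is cancelled by passing to
\[
\Phi_k=\|E_k\|^2+h\sum_{j=k}^{k+h-1}\big(\nu^2-\|v_j\|^2\big).
\]
This functional satisfies $\Phi_k\ge\|E_k\|^2$ and $\Phi_H\le CH^2\nu^2$.

\emph{Step 4: summation.} Let $Y=H\nu+\max_{H\le k\le K}\sqrt{\Phi_k}/Q_k$. Then $\|E_k\|\le Q_kY$ for $H\le k\le K$, and $\varrho_k\le CY$. Insert \eqref{ebar} and \eqref{expand} into \eqref{damp}. For $H\le k<K$ the result is
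\begin{equation}\label{Phi}
\Phi_{k+1}+\tfrac12n_k^2\|\Delta\hat g_k\|^2\le(1+\theta_k\beta_k)^2\Phi_k+CQ_{k+1}Y\ell_k+C(\varphi_k^2+\varphi_{k+h}^2),
\end{equation}
where
\[
\ell_k=\varrho_k+H\nu\theta_k\beta_k+H^2\beta_k^2\nu+s_k+s_{k+h}.
\]
We have $\sum_{k\ge H}H^2\beta_k^2\le H$. By \eqref{tails}, we also have $\sum_{k=H}^{K-1}(s_k+s_{k+h})\le C\sqrt K\,\tau_H\le CH\nu$. Together with \eqref{rhosum}, this shows that
\[
\sum_{k=H}^{K-1}\frac{\ell_k}{Q_{k+1}}\le CH\nu .
\]
Since $P_{k+h}\le2P_k$ for $k\ge H$, \eqref{tails} also gives
\[
\sum_{k\ge H}\frac{\varphi_k^2+\varphi_{k+h}^2}{Q_{k+1}^2}\le CP_H^2M^2\le CH\nu^2 .
\]
Divide \eqref{Phi} by $Q_{k+1}^2$ and sum. For each $H\le j\le K$ we get
\[
\frac{\Phi_j}{Q_j^2}+\frac12\sum_{k=H}^{j-1}\frac{n_k^2\|\Delta\hat g_k\|^2}{Q_{k+1}^2}\le CH^2\nu^2+CH\nu Y .
\]
Taking the maximum over $j$ yields $Y^2\le CH^2\nu^2+CH\nu Y$. Thus $Y\le CH\nu$, and the lemma follows.
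\end{proof}

\begin{theorem}[Descending Anchor Convergence]\label{thm:desc}
Under Condition~\ref{cond:steps} and with a descending anchor, both schemes satisfy
\[
\|G(z^K)\|^2\le\frac{C\,P_{H,K}^2M^2}{\alpha^2K^2}\qquad(K\ge1).
\]
For $K$ larger than a constant $K_0$, the same bound holds with $\nu_H$ in place of $M$.
\end{theorem}

\begin{proof}
For $K\le K_0$, apply Theorem~\ref{thm:general}. Let $K>K_0$, where $K_0$ is so large that $K/2\ge\max\{H,k_0\}$ and the set $I=\{k:K/2\le k<K\}$ has at least $K/3$ elements. Write $Q=P_{H,K}$ and $\nu=\nu_H$.

Consider the window averages $\bar g_k=\frac1H\sum_{h=0}^{H-1}\hat g_{k+h}$. By \eqref{eta},
\[
H\bar g_k=z^k-z^{k+H}-\sum_{j=k}^{k+H-1}(\beta_jv_j+\eta_{j,2}).
\]
The first term in Lemma~\ref{lem:lag}, with $h=H$, and \eqref{tails} show that $(k+2)\|\bar g_k\|\le CQ\nu$ for $k\in I$. The second term in Lemma~\ref{lem:lag} and the convexity of the squared norm show that
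\[
\sum_{k\in I}(k+2)^2\|\hat g_k-\bar g_k\|^2\le CH^2Q^2\nu^2\le CKQ^2\nu^2 .
\]
Also, by \eqref{global}, $\sum_{k\in I}b_k^2\le CP_K^2M^2\le CHQ^2\nu^2$. Therefore some $k\in I$ satisfies
\[
\|\hat p_k\|^2+b_k^2\le CQ^2\nu^2 .
\]
For $j=k+1$ this gives $\|p_j\|\le CQ\nu$, and then $L_j\le CQ^2\nu^2$ by \eqref{V}. Since $P_{j,K}\le2$, \eqref{restart} gives $\|p_K\|^2\le4L_K\le CQ^2\nu^2$. Finally, $\nu\le CM$.
\end{proof}

\section{Worst-Case Examples}

Both examples lie in the plane and use an exact oracle, with $z^*=0$ and $\|z^0\|=1$. They are stated in the normalization $\alpha=1$.

\subsection{A Quadratic Problem}
Let $f(x,y)=\frac\lambda2(x^2-y^2)$, so that $G(z)=\lambda z$. Put
\[
\lambda_*=\min\Big\{\rho,\ \frac1{10(1+A)}\Big\}.
\]

\begin{lemma}\label{lem:quad}
Suppose that $\gamma_k\ge-1/2$ for all $k$, and let $K\ge1$.
\begin{enumerate}
\item If $\lambda=\lambda_*/K$, then $K\|G(z^K)\|\ge c$.
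\item If $\lambda=\lambda_*$, then $K\|G(z^K)\|\asymp\exp\big(\sum_{k<K}\gamma_{k+1}\beta_k\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All iterates are multiples of $z^0$, so we treat them as real numbers with $z^0=1$. For any $0<\lambda\le\lambda_*$ we claim that
\[
0<z^k\le\bar z^k,\qquad 0\le\tilde z^k\le2z^k .
\]
This holds for $k=0$. If it holds for $k$, then $z^k\le m_k\le\bar z^k$. Since $\alpha_k\lambda\le1/10$,
\begin{equation}\label{cone}
\tfrac45m_k\le\hat z^k\le m_k,\qquad (1-\alpha_k\lambda)m_k\le z^{k+1}\le(1-\tfrac45\lambda)m_k .
\end{equation}
In particular, $0\le\tilde z^{k+1}\le m_k\le2z^{k+1}$. The number $d_k=\mu z^{k+1}+(1-\mu)\hat z^k$ lies in $[0,m_k]$, so
\[
\bar z^{k+1}-z^{k+1}=(1-\beta_k)(\bar z^k-z^k)+\lambda(\alpha_k\hat z^k+\gamma_{k+1}d_k)\ge\lambda(\tfrac45-\tfrac12)m_k>0 .
\]
This proves the claim. For (1), \eqref{cone} gives $z^K\ge(1-\frac1{10K})^K\ge\frac9{10}$.

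For (2), let $Z_k,\hat Z_k,\tilde Z_k$ be $z^k,\hat z^k,\tilde z^k$ divided by $\beta_k\bar z^k$. We have
\begin{equation}\label{ratio}
\frac{\bar z^{k+1}}{\bar z^k}=1+\gamma_{k+1}\frac{\lambda d_k}{\bar z^k}\ge1-\frac\lambda2 .
\end{equation}
With \eqref{cone}, this gives
\[
Z_{k+1}\le\frac{k+3}{k+2}\cdot\frac{1-4\lambda/5}{1-\lambda/2}\,(Z_k+1).
\]
The coefficient is bounded away from $1$ from below for large $k$, so $Z_k$ is bounded. Hence $\hat Z_k$ and $\tilde Z_k$ are bounded too, and the ratio in \eqref{ratio} is $1+O(\beta_k)$.

Let primes denote deviations from $1/\lambda$. The scheme now reads
\[
\hat Z_k'=Z_k'-\lambda\tilde Z_k'+O(\beta_k),\qquad Z_{k+1}'=Z_k'-\lambda\hat Z_k'+O(\beta_k).
\]
For the extragradient scheme, $\tilde Z_k'=Z_k'$, and the homogeneous recursion has multiplier $1-\lambda+\lambda^2\in(0,1)$. For Popov's scheme, $\tilde Z_{k+1}'=\hat Z_k'+O(\beta_k)$, and the homogeneous recursion for $(Z_k',\tilde Z_k')$ has characteristic polynomial $t^2-(1-2\lambda)t-\lambda$. This polynomial is positive at $\pm1$ and negative at $0$, so its roots lie in $(-1,1)$. In both cases the deviations are $O(\beta_k)$.

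The ratio in \eqref{ratio} therefore equals $1+\gamma_{k+1}\beta_k+O(\beta_k^2)$. It is also at least $19/20$, so $\bar z^K\asymp\exp(\sum_{k<K}\gamma_{k+1}\beta_k)$. Finally, $Z_K\le C$ and $z^K\ge\frac9{10}\beta_{K-1}\bar z^{K-1}$ show that $z^K\asymp\bar z^K/K$.
\end{proof}

\subsection{A Slow Rotation}
Let $f(x,y)=-\omega xy$. Identifying $z$ with $x+iy$, we have $G(z)=i\omega z$. We take $z^0=1$.

\begin{lemma}\label{lem:rot}
Suppose that the anchor is descending. There are constants $\varepsilon>0$ and $K_1$ such that, for $K\ge K_1$ and $\omega=\varepsilon/\sqrt K$, we have $\omega\le\rho$ and
\[
(K+1)|G(z^K)|\ge cP_{H,K}-C .
\]
\end{lemma}

\begin{proof}
We will choose $B\ge1$ large, then $\varepsilon\le1$ small, and then $K$ large. Until those choices are made, the constants below do not depend on $B,\varepsilon,K$. Put
\[
J_0=\lceil1/\omega\rceil,\quad J=\lceil B/\omega\rceil,\quad t_k=\theta_k\beta_k,\quad q_k=p_k-u_k,\quad \Pi_k=1+\max_{j\le k}|p_j| .
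\]
For large $K$ we have $\omega\le\rho$ and $\max\{H,k_0\}\le J_0\le J\le K$.

\emph{Step 1: a perturbed recursion.} By Lemma~\ref{lem:bounded}, \eqref{basic} and \eqref{tails}, the points $z^k,u_k,\hat z^k$ are bounded by $C$. Hence $\Pi_{J_0}\le C$ and $L_{J_0}\le C$. Apply \eqref{restart} from $J_0$, noting that $P_{J_0,J}\le\sqrt{2B}$. This gives
\begin{equation}\label{Pi}
\Pi_k\le C\sqrt B\quad(k\le J),\qquad \Pi_k\le C\sqrt B\,P_{J,k}\quad(k\ge J).
\end{equation}

Let $\delta_k=|z^{k+1}-\hat z^k|=\alpha_k\omega|\tilde z^k-\hat z^k|$, with $\delta_{-1}=0$. We have
\[
|\tilde z^k-z^k|\le\delta_{k-1},\qquad \hat z^k-z^k=-\beta_kv_k-i\alpha_k\omega\tilde z^k,\qquad \omega|z^k|=\frac{|p_k|}{k+1}.
\]
Thus $\delta_k\le C\omega(\delta_{k-1}+\beta_k\Pi_k)$. For small $\omega$, induction gives $\delta_k\le C\omega\beta_k\Pi_k$. Since $|\eta_{k,2}|\le C\omega\beta_k$, the errors in \eqref{implicit} satisfy
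\[
|\epsilon_k|\le C\omega\beta_k\Pi_k,\qquad |\epsilon_k'|\le C\omega^2\beta_k\Pi_k .
\]
Multiply the first equation of \eqref{implicit} by $i\omega(k+2)$. It becomes $(1+i\omega)(p_{k+1}-u_k)=q_k+O(\omega^2\Pi_k)$. Writing $q_k'=p_{k+1}-u_k$ and $D_k=u_k-u_{k+1}$, we arrive at
\begin{equation}\label{rotrec}
q_k'=e^{-i\omega}q_k+O(\omega^2\Pi_k),\quad
D_k=t_k(q_k'+u_k)+O(\omega^2\beta_k\Pi_k),\quad
q_{k+1}=q_k'+D_k .
\end{equation}

\emph{Step 2: the rotating component is present at time $J$.} Let $X_k^{\pm}=|q_k|^2\pm|u_k|^2$. Since $q_0=i\omega-1$ and $u_0=1$, we have $X_0^-\ge0$ and $X_0^+\ge2$. For $k<J$, \eqref{Pi} and \eqref{rotrec} give
\begin{align*}
X_{k+1}^-&=|q_k'|^2-|u_k|^2+2\operatorname{Re}\big(\overline{D_k}(q_k'+u_k)\big)\ge X_k^--CB\omega^2,\\
X_{k+1}^+&\ge|q_k'|^2+|u_k|^2+2\operatorname{Re}\big(\overline{D_k}(q_k'-u_k)\big)\ge X_k^++2t_kX_k^--CB\omega^2 .
\end{align*}
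The first line shows that $X_k^-\ge-CB^2\omega$ for $k\le J$. The second then shows that
\[
X_J^+\ge2-CB^2\omega\big(1+\log(J+1)\big).
\]
Both error terms tend to zero as $K\to\infty$ with $B,\varepsilon$ fixed. Since $2|q_J|^2=X_J^++X_J^-$, we have $|q_J|\ge3/4$ for large $K$.

\emph{Step 3: it grows until time $K$.} For $k\ge J$ put $F_k=e^{i\omega k}q_k/P_{J,k}$. By \eqref{Pi} and \eqref{rotrec},
\[
F_{k+1}-F_k=e^{i\omega(k+1)}U_k+O(\sqrt B\,\omega^2),\qquad U_k=\frac{t_k}{P_{J,k+1}}\,u_k .
\]
The coefficient $t_k/P_{J,k+1}$ is nonincreasing and at most $\beta_k$. Also $|u_k|\le C$ and $|u_{k+1}-u_k|\le C\sqrt B\,\beta_kP_{J,k+1}$. Hence
\[
\sup_{k\ge J}|U_k|+\sum_{k\ge J}|U_{k+1}-U_k|\le\frac CJ+C\sqrt B\sum_{k\ge J}\beta_k^2\le\frac{C\sqrt B}J .
\]
The partial sums of $e^{i\omega k}$ are bounded by $C/\omega$. Summation by parts therefore gives
\[
|F_K-F_J|\le\frac{C\sqrt B}{\omega J}+C\sqrt B\,\omega^2K\le\frac C{\sqrt B}+C\sqrt B\,\varepsilon^2 .
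\]
Choose $B$ and then $\varepsilon$ so that the right-hand side is at most $1/4$. Then $|q_K|\ge P_{J,K}/2$. Now $J\le CH$, so $P_{J,K}\ge cP_{H,K}$ by \eqref{Pfacts}. The lemma follows from $|p_K|\ge|q_K|-|u_K|$.
\end{proof}

\section{Tight Rates and the Gain from a Moving Anchor}

\begin{theorem}[Worst-Case Rates]\label{thm:main}
Consider either scheme \eqref{scheme}, with any $\mu\in[0,1]$, under Condition~\ref{cond:steps}. The following estimates hold for all $K\ge1$, with constants depending only on $\rho,A,\bar\theta$.
\begin{enumerate}
\item For an ascending anchor, $W_K\asymp P_K^2/K^2$. Thus $W_K=O(1/K^2)$ if and only if $\sum_k\gamma_k/k<\infty$.
\item For a descending anchor, as in Definition~\ref{def:anchors}, $W_K\asymp P_{H,K}^2/K^2$. Thus $W_K=O(1/K^2)$ if and only if $|\gamma_k|=O(1/\log k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:general}, Lemma~\ref{lem:quad}(2) and \eqref{Pfacts}.

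In (2), the upper bound is Theorem~\ref{thm:desc}. Lemma~\ref{lem:quad}(1) gives $K\sqrt{W_K}\ge c$, which suffices when $P_{H,K}$ is at most a constant. Otherwise $K$ is large, and Lemma~\ref{lem:rot} gives $K\sqrt{W_K}\ge cP_{H,K}$. Finally, since $\theta_k$ is nonincreasing,
\[
\tfrac12\theta_K\log K-C\le\sum_{k=H}^{K-1}\theta_k\beta_k\le\theta_H\log H+C .
\]
So $P_{H,K}$ is bounded exactly when $\theta_k\log k$ is bounded.
\end{proof}

For example, a constant ascending step $\gamma_k=\alpha\theta$ gives $W_K\asymp K^{-2+2\theta}$. A constant descending step $\gamma_k=-\alpha\theta$, with $\theta<1/2$, gives $W_K\asymp K^{-2+\theta}$.

We now turn to individual problems. The constants in the next theorem and its proof may depend on the problem and on the schedule.

\begin{theorem}[Gain over the Fixed Anchor]\label{thm:gain}
Consider either scheme under Condition~\ref{cond:steps}, with a descending anchor for which $W_K=O(1/K^2)$.
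\begin{enumerate}
\item If $\sum_k|\gamma_k|/k=\infty$ and $S<\infty$, then $z^k$ and $\bar z^k$ converge to the same zero of $G$, and $\|G(z^K)\|^2=o(1/K^2)$.
\item Suppose that the oracle is exact and that $\|G(z)\|\ge\varsigma\|z-z^*\|$ for some $\varsigma>0$ and all $z$. Then $\|G(z^K)\|^2=O(K^{-2}P_K^{-2})$.
\item On the problem of Lemma~\ref{lem:quad}(2), $\|G(z^K)\|^2\asymp K^{-2}P_K^{-2}$. Moreover, $P_K=O((\log K)^\ell)$ for some $\ell$, and $P_K$ is bounded if $\sum_k|\gamma_k|/k<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $P_{H,K}$ is bounded and $\theta_k=O(1/\log k)$. Then \eqref{Pfacts} gives the assertions about $P_K$. The rest of (3) is Lemma~\ref{lem:quad}(2).

For (1), Lemma~\ref{lem:bounded} shows that the iterates are bounded and that $\liminf_k\|v_k\|=0$. Along a subsequence, $z^k$ and $\bar z^k$ therefore converge to a common point. This point is a zero of $G$ because $g_k\to0$, and we take it as $z^*$. Now $N_j+\tau_j\to0$ along the subsequence. Lemma~\ref{lem:bounded} gives $u_k\to0$, and then $w_k\to0$. Thus $\nu_H\to0$, and the second assertion of Theorem~\ref{thm:desc} gives $K\|g_K\|\to0$.

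For (2), Theorem~\ref{thm:desc} and the error bound give $\|w_k\|=O(\beta_k)$. Put $\tilde u_k=u_k-\theta_kw_k$. By \eqref{anchorinc},
\[
\tilde u_{k+1}=(1-\theta_k\beta_k)\tilde u_k+O\big(\beta_k(\theta_k-\theta_{k+1})+\beta_k^2+\beta_k\varphi_k\big).
\]
Multiply by $P_{k+1}$ and use $(1-\theta_k\beta_k)P_{k+1}\le P_k$. The resulting error terms are summable, because $P_k$ is polylogarithmic and, by \eqref{tails},
\[
\sum_kP_k\beta_k\varphi_k\le CM\Big(\sum_kP_k^4\beta_k^2\Big)^{1/2}<\infty .
\]
Hence $\|\tilde u_k\|=O(1/P_k)$, and so $\|w_k\|+\|u_k\|=O(1/P_k)$. Also $\tau_H=MP_H/\sqrt{H+1}=O(1/P_H)$. Therefore $\nu_H=O(1/P_H)$, and Theorem~\ref{thm:desc} gives
\[
K\|g_K\|=O(P_{H,K}/P_H)=O(P_{H,K}^2/P_K)=O(1/P_K).\qedhere
\]
\end{proof}

\subsection{Discussion}
Fix $\ell>0$ and take
\[
\gamma_{k+1}=-\alpha\min\Big\{\frac13,\ \frac{\ell}{\log(k+2)}\Big\}.
\]
Then $P_{H,K}\to2^\ell$ and $P_K$ has order $(\log K)^\ell$. For large $K$ the worst case is of order $4^\ell/K^2$. On strongly monotone problems and nondegenerate bilinear games, with an exact oracle, the rate is $O(K^{-2}(\log K)^{-2\ell})$. With the same magnitudes and the positive sign, the worst case is of order $K^{-2}(\log K)^{2\ell}$.

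By contrast, a summable schedule changes the rate on the quadratic example by at most a constant factor. This agrees with the constant improvements observed in \cite{acs25}.

\section{Conclusion}

We have determined the worst-case order of the moving anchor extragradient and Popov's schemes for ascending and descending anchors. For ascending anchors, the summability requirement of \cite{acs23,acs25} cannot be removed. For descending anchors, the true threshold is $|\gamma_k|=O(1/\log k)$. The extra room improves the constant gain over the fixed anchor to any power of $\log k$ under an error bound, and the quadratic example shows that this is the limit.

Our estimates hold up to constants, which we have not optimized. For schedules that change sign, and for negative schedules that are not monotone or that reach half the step size, we do not determine the worst-case order; the upper bound of Theorem~\ref{thm:general} still applies to them.

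\end{document}
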